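# LEARNING THE DECONVOLUTION KERNEL IN MONOTONE STOCHASTIC VOLATILITY MODELS WITH UNKNOWN NOISE LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a logarithmic scale, a discrete time stochastic volatility model is an autoregression $X_t=m(X_{t-1})+\eta_t$ observed as $Y_t=X_t+\varepsilon_t$. The deconvolution kernel estimator of $m$ uses the exact law of $\varepsilon$. We give conditions under which its rates are reached from a single trajectory when the laws of $\varepsilon$ and $\eta$ are both unknown. We assume that $m$ is a contraction with slope bounded below by a positive constant and $k$ bounded derivatives, that $\varepsilon$ has an exponential moment, and that $\eta$ has a log-Lipschitz density with exponential tails. If $\varepsilon$ is super smooth of order $\delta$, $\eta$ is not of higher order and $k$ reaches an explicit threshold, the rate $(\ln n)^{-k/\delta}$ is kept. The threshold is $2$ for a class containing Gaussian return shocks. If the characteristic functions of $\varepsilon$ and $\eta$ are bounded below by powers of orders $-\delta$ and $-\nu$, and $k\ge 2\delta+\nu+4$, our estimator is within $\ln^2 n/\sqrt n$ of the known-noise estimator, so the rate $n^{-k/(2k+2\delta+1)}$ is kept. Lower bounds show that the known-noise rates are lost when $\eta$ is too smooth.

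**Key Words and Phrases:** Blind deconvolution, Stochastic volatility, Hidden Markov chain, Unknown error distribution, Minimax rate.

**AMS Classifications:** Primary 62G05; Secondary 62M05, 62G20.

## 1. Introduction

In a stochastic volatility model, a return is the product of an unobserved volatility and a shock. Comte (2004) let the log-volatility follow a nonparametric autoregression and estimated the autoregression function $m$ with the deconvolution kernel of Fan and Truong (1993). For $k$ times differentiable $m$, she obtained the rate $(\ln n)^{-k/\delta}$ for a super smooth noise of order $\delta$, and $n^{-k/(2k+2\delta+1)}$ for an ordinary smooth one. Adaptive methods were later given by Lacour (2008) and by Comte, Lacour and Rozenholc (2010).

These methods leave the law of the volatility innovations free. As Comte stresses, they require the exact law of the shocks in exchange. This is a serious requirement, because fat-tailed returns may be attributed either to the shocks or to the volatility.

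An unknown noise is usually handled with a separate noise sample (Johannes (2009)) or with replicated measurements (Delaigle, Hall and Meister (2008)). A series of returns offers neither, but serial dependence can replace them for identification; see Hu and Schennach (2008), Hu and Shum (2012) and, for regression without side information, Schennach and Hu (2013). Wilhelm (2015) derives a uniform rate in panel regressions where lagged measurements are instruments.

The closest work is that of Gassiat, Le Corff and Lehéricy (2020). They prove identifiability and consistency for a real hidden Markov chain under arbitrary additive noise, provided that the Laplace transform of the chain is entire of order less than 3, and they leave rates open. Their 2022 paper gives rates which are powers of $\ln\ln n/\ln n$, for independent copies of a multivariate signal with tails lighter than Gaussian. Unlike us, they need essentially no condition on the noise. Our chains have exponential tails and are covered by neither paper.

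We prove that, for increasing $m$ and innovations that are not too smooth, the kernel can be learned from the trajectory without loss of rate. In the ordinary smooth case, and for $k$ large enough, the characteristic function of the noise is even estimated at the parametric rate up to logarithms. To our knowledge, the known-noise rates had not been reached in this model without knowing the noise.

The method rests on the independence of past and future given the present state. Hu and Schennach (2008) turned such a conditional independence into an identity between operators, and Schennach (2007) exploited the convolution structure of classical errors in an instrumental variable model. We start from these ideas. The new step is to average the operator identity along the diagonal. This gives one scalar equation $g\mathcal S=0$, where the distribution $\mathcal S$ relates two candidate noise laws and $g$ is smooth with a single simple zero. That equation can be solved in a Lipschitz stable way.

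Section 2 describes the model, the estimator and the assumptions. Section 3 states the upper and lower bounds. All proofs are in Section 4.

## 2. The Framework

### 2.1. The model.

Let the centred returns be $W_t=\exp(X_t/2)\xi_t$. A constant factor can be moved from $\xi_t$ to the volatility, so we fix the scale by $\mathbb E\ln\xi_t^2=0$. With $Y_t=\ln W_t^2$ and $\varepsilon_t=\ln\xi_t^2$, the model is

$$X_t=m(X_{t-1})+\eta_t,\qquad Y_t=X_t+\varepsilon_t. \tag{1}$$

We observe $Y_0,\dots,Y_{n+1}$. The parameter $\theta$ consists of $m$ and the laws of $\eta$ and $\varepsilon$. It ranges over a class $\Theta$ defined in Sections 2.3 and 2.4.

We write $\gamma^\star(u)=\int e^{iux}\gamma(x)dx$ and $\langle u\rangle=(1+u^2)^{1/2}$. The characteristic functions of the two noises are $f_\varepsilon^\star$ and $f_\eta^\star$. We estimate $m$ on a fixed interval $[a,b]$, whose $\mathbb L_2$-norm is $\|\cdot\|_{[a,b]}$.

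### 2.2. The estimator.

For a kernel $K$, a bandwidth $h$, a nonvanishing characteristic function $\phi$ and $j=0,1$, put

$$\hat B_j(u)=\frac1n\sum_{t=1}^nY_{t+1}^je^{iuY_t},\qquad N_j^\phi(x)=\frac1{2\pi}\int e^{-iux}K^\star(hu)\frac{\hat B_j(u)}{\phi(u)}du .$$

Comte's estimator, which we denote by $\bar m_n$, is $N_1^\phi/N_0^\phi$ with $\phi=f_\varepsilon^\star$.

To estimate $f_\varepsilon^\star$, consider for $j=0,1$

$$G_j^\theta(u,v)=\mathbb E_\theta\big[(\arctan Y_{t-1})^je^{iuY_t+ivY_{t+1}}\big],$$

and let $\hat G_j$ be the corresponding average over $t=1,\dots,n$. Pairs $G=(G_0,G_1)$ are measured by

$$\|G\|^2=\sum_{j=0}^1\iint|G_j(u,v)|^2\frac{du\,dv}{\langle u\rangle^2\langle v\rangle^2}.$$

Choose $\hat\theta\in\Theta$ such that

$$\|G^{\hat\theta}-\hat G\|\le\inf_{\theta\in\Theta}\|G^\theta-\hat G\|+n^{-1/2}. \tag{2}$$

A measurable choice is the first suitable element of a sequence of parameters whose $G^\theta$ are dense. Let $\hat\phi_n$ be the noise characteristic function of $\hat\theta$. Our estimator is

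$$\hat m_n=N_1^{\hat\phi_n}/N_0^{\hat\phi_n}.$$

Step (2) uses the constants defining $\Theta$ and is an infinite-dimensional minimisation. We make no claim about its numerical cost.

### 2.3. Stability and regularity assumptions.

Fix $\Lambda\ge2$ and an integer $k\ge2$.

**A1** The sequences $(\eta_t)$ and $(\varepsilon_t)$ are i.i.d., centred and mutually independent, $(X_t)$ is stationary, and $\mathbb Ee^{|\varepsilon_0|/\Lambda}\le\Lambda$.

**A2** The function $m$ is $k$ times continuously differentiable, $|m(0)|\le\Lambda$, $\;1/\Lambda\le m'\le1-1/\Lambda$, and $|m^{(l)}|\le\Lambda$ for $2\le l\le k$.

**A3** The innovation has a positive density $f_\eta$, the function $\ln f_\eta$ is $\Lambda$-Lipschitz, and $\operatorname{sign}(x)(\ln f_\eta)'(x)\le-1/\Lambda$ for almost all $|x|\ge\Lambda$.

Assumption A2 describes a persistent, mean-reverting volatility and includes the linear model with slope in $(0,1)$. For $\Lambda$ large, A3 holds for the Laplace, logistic and normal inverse Gaussian laws, and for finite sums of independent Laplace variables.

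Throughout, $K^\star$ is real, even and supported in $[-1,1]$, with $|1-K^\star(u)|\le C|u|^k$.

### 2.4. Assumptions on the characteristic functions.

#### 2.4.1. *The two classes.*

The class $\Theta$ consists of all parameters satisfying A1–A3 and one of the following conditions, for all real $u$.

**SS**$(\delta,\delta_0,\delta_1)$, with $\delta>0$ and $\delta_0\le\delta_1$. For some $\beta\in[0,\Lambda]$, which depends on the law and is unknown,

$$\Lambda^{-1}\langle u\rangle^{\delta_0}\le|f_\varepsilon^\star(u)|e^{\beta|u|^\delta}\le\Lambda\langle u\rangle^{\delta_1},\qquad|f_\eta^\star(u)|\ge\Lambda^{-1}e^{-\Lambda|u|^\delta}.$$

**OS**$(\delta,\nu)$, with $\delta,\nu>0$.

$$|f_\varepsilon^\star(u)|\ge\Lambda^{-1}\langle u\rangle^{-\delta},\qquad|f_\eta^\star(u)|\ge\Lambda^{-1}\langle u\rangle^{-\nu}.$$

Only orders of magnitude are constrained. In particular, no symmetry is assumed.

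#### 2.4.2. *Examples.*

Gaussian shocks $\xi$ give $|f_\varepsilon^\star(u)|=(\cosh\pi u)^{-1/2}$, so that $\delta=1$ and $\delta_0=\delta_1=0$. Double exponential shocks give the order $\langle u\rangle^{1/2}e^{-\pi|u|}$. Student shocks with $\ell$ degrees of freedom give the order $\langle u\rangle^{(\ell-1)/2}e^{-\pi|u|}$. The shock density $\frac14\min(1,x^{-2})$ used by Comte (2004) gives $f_\varepsilon^\star(u)=1/(1+4u^2)$, and with Laplace innovations it satisfies OS$(2,2)$.

## 3. Results in $\mathbb L_2$-norm

The symbols $O_P$ and $o_P$ are uniform over $\Theta$.

### 3.1. Super smooth errors.

**Theorem 3.1.** *Let $\Theta$ be defined by A1–A3 and SS$(\delta,\delta_0,\delta_1)$, with $k\ge\delta_1-\delta_0+2$. Take $h=c_0(\ln n)^{-1/\delta}$, where $c_0\ge16\Lambda(200\Lambda)^{1/\delta}$ is fixed. Then*

$$\sup_{[a,b]}|\hat m_n-\bar m_n|=o_P\big((\ln n)^{-k/\delta}\big),\qquad\|\hat m_n-m\|_{[a,b]}=O_P\big((\ln n)^{-k/\delta}\big).$$

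The class SS$(1,0,0)$ contains Gaussian shocks, and there the theorem applies to every $k\ge2$.

### 3.2. Ordinary smooth errors.

**Theorem 3.2.** *Let $\Theta$ be defined by A1–A3 and OS$(\delta,\nu)$, with $k\ge k_0:=2\delta+\nu+4$. Then, for $n\ge2$,*

$$\sup_{\theta\in\Theta}\mathbb E_\theta\int\Big|\frac{f_\varepsilon^\star(u)}{\hat\phi_n(u)}-1\Big|^2\frac{du}{\langle u\rangle^{2k_0}}\le C\frac{\ln^4n}{n}. \tag{3}$$

*For $h=n^{-1/(2k+2\delta+1)}$,*

$$\sup_{[a,b]}|\hat m_n-\bar m_n|=O_P\Big(\frac{\ln^2n}{\sqrt n}\Big),\qquad\|\hat m_n-m\|_{[a,b]}=O_P\big(n^{-k/(2k+2\delta+1)}\big).$$

The error caused by learning the noise is thus negligible with respect to the nonparametric rate. Any limit theorem for $\bar m_n$ at that rate carries over to $\hat m_n$. Fan and Truong (1993) proved that this rate is optimal in regression with independent data and known noise. We do not prove the corresponding polynomial lower bound for the autoregression.

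### 3.3. Lower bounds.

**Theorem 3.3.** *Let $k\ge2$. Let $f_\eta$ be a centred, absolutely continuous density with finite variance and integrable derivative. Let $\phi_0$ be the characteristic function of a centred law. Assume that $|\phi_0(u)|\ge ce^{-u^2}$ on $\mathbb R$, and that $\phi_0$ is holomorphic near a strip $|\operatorname{Im}u|\le v_0$, with $|\phi_0(u)|\le C\langle\operatorname{Re}u\rangle^{-2}$ on the strip. Consider two cases:*

*(i) $|f_\eta^\star(u)|\le C\langle u\rangle^{-\nu}$, and $v_n=n^{-7k/\nu}$;*

*(ii) $|f_\eta^\star(u)|\le Ce^{-c|u|^{\delta'}}$ with $0<\delta'\le2$, and $v_n=(\ln n)^{-k/\delta'}$.*

*In each case there are, for large $n$, two parameters $\theta_\pm$ with innovation density $f_\eta$ which satisfy A1 and A2 for a fixed $\Lambda$, whose noise characteristic functions satisfy $|\phi_\pm/\phi_0|\to1$ uniformly on $\mathbb R$, and such that, for some $c_1>0$ and all estimators $T_n$,*

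$$\liminf_n\max_\pm\mathbb P_{\theta_\pm}\big(\|T_n-m_\pm\|_{[a,b]}\ge c_1v_n\big)\ge1/2 .$$

*In case (ii), if also $|\phi_0(u)|\le Ce^{-c|u|^{\delta'}}$, one can take $\phi_+=\phi_-=\phi_0$.*

All the noises of Section 2.4.2 can serve as $\phi_0$. The theorem has three consequences.

(1) With Gaussian shocks and logistic innovations, $(\ln n)^{-k}$ cannot be improved even if both laws are known. The rate of Theorem 3.1 is therefore minimax when $\delta=1$, $\delta_0\le0\le\delta_1$ and $\Lambda$ is large.

(2) The lower bounds on $|f_\eta^\star|$ cannot be dropped. With logistic innovations, an unknown noise with $|f_\varepsilon^\star|\asymp\langle u\rangle^{-2}$ allows only a logarithmic rate. With innovations of order $\delta'>1$, Gaussian ones in particular, the rate $(\ln n)^{-k}$ is lost.

(3) Take $\phi_0(u)=1/(1+4u^2)$ and let $\eta$ be a sum of $\nu/2$ Laplace variables. The rate $n^{-k/(2k+5)}$ is then impossible once $\nu>14k+35$. So the threshold on $k$ in Theorem 3.2 must grow linearly with $\nu$, although we do not claim that $k_0$ is sharp.

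## 4. Proofs

In Sections 4.1–4.5, the positive constants $c,C$ do not depend on $n$ or on the parameters in $\Theta$. Put $\gamma^\circ(u)=\gamma^\star(-u)/2\pi$, so that $\gamma(x)=\int\gamma^\circ(u)e^{iux}du$. The *spectrum* of $\gamma$ is the support of $\gamma^\circ$. The Sobolev space $H^s$ has the norm $\|\gamma\|_s^2=\int\langle u\rangle^{2s}|\gamma^\circ(u)|^2du$, and $H^\infty=\bigcap_sH^s$. Multiplication by a function with bounded derivatives of orders $0,\dots,l$ is bounded on $H^s$ for $0\le s\le l$.

### 4.1. The hidden chain.

Let $w(x)=\mathbb E\arctan(x+\varepsilon_0)$ and $\mu=\mathbb Ew(X_0)$. The function $w$ has bounded derivatives of all orders, and $w'\ge c$ on any fixed compact set. Define

$$f_j(x)=\mathbb E\big[w(X_0)^jf_\eta(x-m(X_0))\big]\quad(j=0,1),\qquad f=f_0,\qquad r=f_1/f .$$

Thus $f$ is the stationary density and $r(x)=\mathbb E[\arctan Y_0\mid X_1=x]$.

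**Lemma 4.1.** *Under A1–A3 the following hold.*

*(i) $ce^{-C|x|}\le f(x)\le Ce^{-c|x|}$, and $|f_j^{(l)}|\le Cf$ for $l\le k$. Hence $|r^{(l)}|\le C$ for $l\le k$, and $\|m^jf\|_k\le C$ for $j=0,1$.*

*(ii) There is a centred Gaussian density $\rho$, the same for all $\theta$, such that $R=\rho*r-\mu$ satisfies $\operatorname{sign}(t)R(t)\ge c$ for $|t|\ge C$, has a single zero $t_*$, and satisfies $|R(t)|\ge c\min(1,|t-t_*|)$.*

*(iii) The variances of $\hat G_j(u,v)$ and $\hat B_j(u)$ are at most $C/n$.*

**Proof.** (i) By A3, $ce^{-\Lambda|x|}\le f_\eta(x)\le Ce^{-|x|/\Lambda}$ and $|f_\eta'|\le\Lambda f_\eta$. Iterating (1) gives $|X_0|\le\sum_{l\ge0}(1-1/\Lambda)^l(\Lambda+|\eta_{-l}|)$. Hence $\mathbb Ee^{c|X_0|}\le C$, and the bounds on $f$ follow.

With $M\gamma=(\gamma/m')\circ m^{-1}$, we have $f_j=f_\eta*M(w^jf)$. Suppose that $|f^{(i)}|\le Cf$ for $i\le l$, where $l\le k-1$. Then $|(M(w^jf))^{(l)}|\le CMf$, and so

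$$|f_j^{(l+1)}|=|f_\eta'*(M(w^jf))^{(l)}|\le Cf_\eta*Mf=Cf .$$

Induction on $l$ proves (i).

(ii) Let $Z=m(X_0)$ and $V=w(X_0)-\mu$. The variable $V$ is a bounded, centred, increasing function of $Z$, and $r(x)-\mu$ is its mean under the weight $f_\eta(x-Z)$. Let $x$ be large and $E=\{Z\le x-\Lambda\}$. On $E^c$ we have $V\ge c$, since $\mu\le\pi/2-c$ and $w(y)\to\pi/2$ as $y\to+\infty$, uniformly in $\theta$.

Put $\ell(z)=\min(1,e^{z/\Lambda})$. By A3, $f_\eta(x-z)/\ell(z)$ is nondecreasing for $z\le x-\Lambda$. Two nondecreasing functions of $Z$ are nonnegatively correlated under any law, so

$$\frac{\mathbb E[Vf_\eta(x-Z);E]}{\mathbb E[f_\eta(x-Z);E]}\ge\frac{\mathbb E[V\ell(Z);E]}{\mathbb E[\ell(Z);E]}\ge\frac{\operatorname{Cov}(V,\ell(Z))-\pi\,\mathbb P(E^c)}{\mathbb E[\ell(Z);E]}.$$

The covariance is at least $c$: express it with an independent copy $Z'$ and keep the event $\{Z\in[-2,-1],\,Z'\in[-4,-3]\}$. Thus $r(x)-\mu\ge c$ for $x\ge C$. In the same way, $r(x)-\mu\le-c$ for $x\le-C$. In particular $x(r(x)-\mu)\ge c|x|-C$ everywhere.

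If $\rho$ has a large enough variance $\sigma^2$, then for all $t$

$$\sigma^2R'(t)+tR(t)=\int x\,(r(x)-\mu)\rho(x-t)dx\ge c\sigma-C\ge1 .$$

Hence $(e^{t^2/2\sigma^2}R(t))'\ge\sigma^{-2}$. The sign of $R$ at infinity is inherited from $r-\mu$, and (ii) follows.

(iii) Two copies of the chain driven by the same innovations approach each other geometrically, and $\int|f_\eta(x-z)-f_\eta(x-z')|dx\le\Lambda|z-z'|$. The strong mixing coefficients of $(X_t,\varepsilon_t)$ therefore satisfy $\alpha_l\le Ce^{-cl}$. By Davydov (1970), a covariance at lag $l$ is at most $C\alpha_l^{1/2}$ times the product of the $\mathbb L_4$-norms. Summing over lags gives (iii). $\square$

### 4.2. The basic identity.

Let $\theta,\tilde\theta\in\Theta$, and mark with a tilde the objects attached to $\tilde\theta$. Put

$$d=\|G-\tilde G\|,\qquad\psi=f_\varepsilon^\star/\tilde f_\varepsilon^\star,\qquad q=f_\varepsilon^\star f_\eta^\star,\qquad\chi=\tilde q/q .$$

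The functions $G_j-\tilde G_j$ are bounded and Lipschitz. If one has modulus $y$ at a point, its modulus exceeds $y/2$ on a disc of radius $cy$. Therefore

$$|G_j-\tilde G_j|(u,v)\le C\big(d\langle u\rangle\langle v\rangle\big)^{1/2}. \tag{4}$$

In this section we assume that $d$ is smaller than a suitable constant, and that

$$|\psi(u)|\le C\langle u\rangle^p\quad\text{for some }0\le p\le k-1. \tag{5}$$

Then $\mathcal S(\gamma)=\int\psi\gamma^\circ$ is a bounded linear form on $H^{p+1}$. Set

$$T\gamma(x)=\mathcal S(\gamma(x+\cdot))=\int\psi(u)\gamma^\circ(u)e^{iux}du .$$

We want to show that $\mathcal S$ is close to the Dirac mass at $0$.

Conditioning on the hidden chain gives

$$G_j(u,v)=f_\varepsilon^\star(u)q(v)\Phi_j(u,v),\qquad\Phi_j(u,v)=\int f_j(x)e^{iux+ivm(x)}dx .$$

Consequently

$$D_j(u,v):=\psi(u)\Phi_j(u,v)-\chi(v)\tilde\Phi_j(u,v)=\frac{(G_j-\tilde G_j)(u,v)}{\tilde f_\varepsilon^\star(u)q(v)}. \tag{6}$$

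For $\gamma\in H^k$, put $\gamma^{[1]}=\gamma$ and $\gamma^{[0]}=-\tilde r\gamma$. Since $\sum_j\gamma^{[j]}\tilde f_j=0$, we have $\sum_j\int(\gamma^{[j]})^\circ(u)\tilde\Phi_j(u,v)du=0$ for every $v$. Hence, if $F^\circ$ is integrable,

$$I(\gamma,F):=\sum_j\int f_j\,T\gamma^{[j]}\,F(m)\,dx=\int F^\circ(v)\Big(\sum_j\int(\gamma^{[j]})^\circ(u)D_j(u,v)du\Big)dv . \tag{7}$$

By the definition of $T$, we also have

$$I(\gamma,F)=\int f(x)F(m(x))\,\mathcal S\big[(r(x)-\tilde r(x+\cdot))\,\gamma(x+\cdot)\big]dx. \tag{8}$$

Since $\mu=G_1(0,0)$, (4) shows that $|\mu-\tilde\mu|$ is small. By Lemma 4.1(ii) there is $|x_1|\le C$ with $\rho*r(x_1)=\tilde\mu$. Put $\rho_1=\rho(\cdot-x_1)^{1/2}$ and

$$g(t)=\int\rho_1(x)^2\big(r(x)-\tilde r(x+t)\big)dx=-\tilde R(x_1+t).$$

All derivatives of $g$ are bounded. It has a zero $t_0$ with $|t_0|\le C$, and $|g(t)|\ge c\min(1,|t-t_0|)$. It follows that

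$$\zeta(t)=\frac{t-t_0}{(t-t_0+i)\,g(t)}$$

and each of its derivatives are bounded by constants.

For $\kappa\in H^\infty$ and $s\in\mathbb R$, define $\gamma_s$ and $F_s$ by

$$\gamma_s^\circ(u)=\kappa^\circ(u)\rho_1^\circ(u-s),\qquad F_s(m(x))=\rho_1(x)e^{-isx}/f(x).$$

They satisfy

$$\|F_s\|_l\le C\langle s\rangle^l\quad(0\le l\le k),\qquad\int\langle s\rangle^{l}\|\gamma_s\|_{l'}\,ds\le C\|\kappa\|_{l+l'+3/4}\quad(l,l'\ge0). \tag{9}$$

The first bound follows from Lemma 4.1(i) for integer $l$, and then by interpolation. The second follows from the Cauchy–Schwarz inequality, because $\langle s\rangle^{-3/2}$ is integrable and $|\rho_1^\circ|$ is Gaussian.

**Lemma 4.2.** *For $\kappa\in H^\infty$, we have $\mathcal S(g\kappa)=\int I(\gamma_s,F_s)\,ds$.*

**Proof.** Fourier inversion gives $\int e^{-isx}\gamma_s(x+t)ds=\rho_1(x)\kappa(t)$. Insert $\gamma_s$ and $F_s$ in (8) and integrate over $s$. The argument of $\mathcal S$ has $H^{p+1}$-norm at most $C\|\gamma_s\|_{p+1}$, which is integrable against $\rho_1(x)\,dx\,ds$ by (9). Both integrals therefore commute with $\mathcal S$, and their value is $g\kappa$. $\square$

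**Lemma 4.3.** *Fix $l\ge1$, and let $1\le\omega\le\infty$ and $0<\epsilon\le c$. Assume that $|\mathcal S(g\zeta\varphi)|\le\epsilon\|\varphi\|_l$ for all $\varphi\in\mathbb L_2$ with compact spectrum in $[-\omega,\omega]$. Then*

$$\int_{-\omega}^\omega|\psi(u)-1|^2\langle u\rangle^{-2l-2}du\le C\epsilon^2\ln^4(1/\epsilon).$$

**Proof.** Take such a $\varphi$ and put

$$\varphi_0(t)=\frac{\sin(t-t_0)}{t-t_0},\qquad\varphi_1=\varphi-\varphi(t_0)\varphi_0,\qquad\varphi_2(t)=\varphi_1(t)+\frac{i\varphi_1(t)}{t-t_0}.$$

Then $g\zeta\varphi_2=\varphi_1$, and

$$\frac{\varphi_1(t)}{t-t_0}=\int_0^1\varphi_1'(t_0+y(t-t_0))dy .$$

A dilation by $y\le1$ shrinks the spectrum and has norm at most $y^{-1/2}$ on $H^l$. So $\varphi_2$ is admissible and $\|\varphi_2\|_l\le C\|\varphi\|_{l+1}$. With $\lambda=\mathcal S(\varphi_0)$, which is bounded, we obtain

$$|\mathcal S(\varphi)-\lambda\varphi(t_0)|\le C\epsilon\|\varphi\|_{l+1}.$$

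By duality, $\Delta(u)=\psi(u)-\lambda e^{iut_0}$ satisfies

$$\int_{-\omega}^\omega|\Delta(u)|^2\langle u\rangle^{-2l-2}du\le C\epsilon^2. \tag{10}$$

By A1, $\Delta$ is holomorphic and bounded by $C$ on a fixed disc $|u|\le2c_2$, with $c_2\le1$. Its Taylor polynomial $Q$ of some degree $N\le C\ln(1/\epsilon)$ is within $\epsilon$ of $\Delta$ on $[-c_2,c_2]$. So $Q$ has $\mathbb L_2$-norm at most $C\epsilon$ on this interval. Expansion in Legendre polynomials gives $|Q|\le CN\epsilon$ there, and Bernstein's inequality gives $|Q'(0)|\le CN^2\epsilon$.

Both noises are centred, so $\Delta(0)=1-\lambda$ and $\Delta'(0)=-i\lambda t_0$. Thus $|\lambda-1|+|t_0|\le C\epsilon\ln^2(1/\epsilon)$. Together with (10), this proves the lemma. $\square$

### 4.3. Reduction to the estimation of the noise.

From now on $\theta$ is the true parameter and $\tilde\theta=\hat\theta$. By (2) and Lemma 4.1(iii),

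$$\mathbb Ed^2\le C/n. \tag{11}$$

We have $B_j:=\mathbb E\hat B_j=f_\varepsilon^\star\,(m^jf)^\star$. Let $N_j$ denote $N_j^\phi$ for the true $\phi=f_\varepsilon^\star$. Lemma 4.1 and Plancherel's formula give

$$\mathbb E\int|N_j-m^jf|^2\le Ch^{2k}+\frac Cn\int_{|u|\le1/h}|f_\varepsilon^\star|^{-2},\qquad\mathbb E\sup|N_j-m^jf|\le Ch+\frac C{\sqrt n}\int_{|u|\le1/h}|f_\varepsilon^\star|^{-1}.$$

For the bandwidths of both theorems, the first bound is $O(h^{2k})$ and the second tends to zero. Since $f\ge c$ on $[a,b]$, it follows that $\|\bar m_n-m\|_{[a,b]}=O_P(h^k)$. It also follows that $\sup_{[a,b]}|\hat m_n-\bar m_n|=O_P(E_0+E_1)$ as soon as the variables

$$E_j=\int_{|u|\le1/h}|\hat B_j(u)|\,\Big|\frac1{\tilde f_\varepsilon^\star(u)}-\frac1{f_\varepsilon^\star(u)}\Big|\,du$$

tend to zero in probability. It remains to bound them. We begin with the shorter case.

### 4.4. Proof of Theorem 3.2.

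Condition (5) holds with $p=\delta$. By (6),

$$|D_j|\le C\langle u\rangle^\delta\langle v\rangle^{\delta+\nu}|G_j-\tilde G_j|.$$

The Cauchy–Schwarz inequality in (7) then gives

$$|I(\gamma,F)|\le Cd\,\|\gamma\|_{\delta+1}\|F\|_{\delta+\nu+1}.$$

For $d\le c$, Lemma 4.2 and (9) yield $|\mathcal S(g\kappa)|\le Cd\|\kappa\|_{k_0-1}$. Take $\kappa=\zeta\varphi$, and apply Lemma 4.3 with $l=k_0-1$, $\omega=\infty$ and $\epsilon=C(d+n^{-1/2})$. This gives

$$\int|\psi-1|^2\langle u\rangle^{-2k_0}du\le C(d^2+1/n)\ln^4n .$$

The inequality remains true when $d+n^{-1/2}>c$, since its left side is bounded by (5). Now (11) proves (3).

Next, because $k\ge k_0$,

$$\mathbb E\int_{|u|\le1/h}\langle u\rangle^{2k_0}\Big|\frac{\hat B_j}{f_\varepsilon^\star}\Big|^2du\le C\|m^jf\|_{k_0}^2+\frac C{nh^{2k_0+2\delta+1}}\le C .$$

The integrand of $E_j$ is $|\psi-1|\,|\hat B_j/f_\varepsilon^\star|$. The Cauchy–Schwarz inequality, applied jointly to the integral and the expectation, gives $\mathbb EE_j\le C\ln^2n/\sqrt n$. $\square$

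### 4.5. Proof of Theorem 3.1.

Here (6) controls $D_j$ only at frequencies of logarithmic size. We show that higher frequencies contribute products of two approximation errors. This requires two estimates.

First, let $\alpha$ have bounded derivatives of orders $0,\dots,l$. Let $\gamma$ have its spectrum in $[-V/2,V/2]$, with $V\ge1$. Then, for $0\le l'<l$,

$$\Big(\int_{|u|>V}\langle u\rangle^{2l'}|(\alpha\gamma)^\circ|^2du\Big)^{1/2}\le CV^{l'-l}\|\gamma\|_0. \tag{12}$$

Indeed, convolution with a band-limited kernel approximates $\alpha$ uniformly, within $CV^{-l}$, by a function with spectrum in $[-V/2,V/2]$. This proves the case $l'=0$, and summation over dyadic bands gives the others.

**Lemma 4.4.** *Let $m$ satisfy A2, let $|\alpha^{(l)}(x)|\le Ce^{-c|x|}$ for $l\le k-1$, and let $V\ge1$. Suppose that the spectra of $\gamma,F\in\mathbb L_2$ lie respectively in*

*(a) $\{|u|\ge V\}$ and $\{|v|\le V/2\}$, or (b) $\{|u|\le V/2\Lambda\}$ and $\{|v|\ge V\}$.*

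*Then*

$$\Big|\int\alpha\,\gamma\,F(m)\,dx\Big|\le CV^{1-k}\|\gamma\|_0\|F\|_0 .$$

*In case (b), the bound also holds for $\gamma(x)=e^{iux}$ with $|u|\le V/2\Lambda$, if $\|\gamma\|_0$ is replaced by $1$.*

**Proof.** By density we may take the spectra compact. In case (a), put $z=v/u$. The phase $ux+vm(x)$ has derivative $u(1+zm'(x))$. After $k-1$ integrations by parts,

$$\int\alpha\,e^{iux+ivm}dx=u^{1-k}\int A(x,z)e^{iux+ivm}dx,$$

where $A$ is holomorphic in $z$ and $|A(x,z)|\le Ce^{-c|x|}$ for $|z|\le3/4$. Thus $A=\sum_lz^lA_l(x)$, with $|A_l(x)|\le C(4/3)^le^{-c|x|}$.

The $l$-th term contributes $\int A_l\gamma_lF_l(m)dx$, where $\gamma_l^\circ=u^{1-k-l}\gamma^\circ$ and $F_l^\circ=v^lF^\circ$. Since $m'\ge1/\Lambda$, this is at most $C(2/3)^lV^{1-k}\|\gamma\|_0\|F\|_0$ in modulus. Sum over $l$.

In case (b), take $z=\Lambda u/v$. The derivative of the phase is $v(m'+z/\Lambda)$, and the same argument applies. For $\gamma=e^{iux}$, use the $\mathbb L_2$-norm of $A_l$ instead of its supremum. $\square$

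Put

$$U=\Big(\frac{\ln n}{200\Lambda}\Big)^{1/\delta},\qquad\omega=\frac U{16\Lambda}\ge\frac1h,\qquad\epsilon=U^{-k-1/(4k)}.$$

We take $n$ large and work on the event $d\le n^{-1/4}$, whose probability tends to one by (11).

*Step 1: preliminary bounds.* Suppose that $\beta\ge\tilde\beta$. Then (5) holds with $p=\delta_1-\delta_0\le k-2$. By (4) and (6),

$$|D_j(u,v)|\le CU^Cn^{-1/8+3/200}\le n^{-1/10}\qquad(|u|,|v|\le U). \tag{13}$$

By Plancherel's formula, the $\mathbb L_2$-norms of $\Phi_0(\cdot,v)$ and $\tilde\Phi_0(\cdot,v)$ lie between $c$ and $C$. If $|v|\le U/2$, one integration by parts gives $|\tilde\Phi_0(u,v)|\le C/|u|$ for $|u|>U$. So the norm of $\tilde\Phi_0(\cdot,v)$ on $[-U,U]$ is still at least $c$. Taking norms on this interval in $\chi\tilde\Phi_0=\psi\Phi_0-D_0$, we find

$$|\chi(v)|\le CU^p\qquad(|v|\le U/2). \tag{14}$$

*Step 2: a bound for $I(\gamma_s,F_s)$.* Let $\kappa$, and hence $\gamma_s$, have its spectrum in $[-2\omega,2\omega]$. Let $|s|\le3\omega$. Write $F_s=F^{\rm lo}+F^{\rm hi}$, cutting the spectrum at $|v|=U/2$.

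For $F^{\rm lo}$, use the right side of (7) and recall that $\|F_s\|_0\le C$. By (13), the frequencies $|u|\le U$ contribute at most $CUn^{-1/10}\|\gamma_s\|_0$. For $|u|>U$, apply Lemma 4.4(a) to each of the two terms of $D_j$, with $(m,f_j)$ and with $(\tilde m,\tilde f_j)$. By (12) with $\alpha=\tilde r$, and by (5) and (14), each term is at most $CU^{1-k}U^{p-k}\|\gamma_s\|_0$. Therefore

$$|I(\gamma_s,F^{\rm lo})|\le CU^{p+1-2k}\|\gamma_s\|_0 .$$

For $F^{\rm hi}$, note that

$$\int|F^{\rm hi}|^2=\int\frac{\rho_1m'}{f}(x)\,e^{-isx}\,\overline{F^{\rm hi}(m(x))}\,dx .$$

The last assertion of Lemma 4.4 gives $\|F^{\rm hi}\|_0\le CU^{1-k}$, while (9) gives $\|F^{\rm hi}\|_0\le C\langle s\rangle^kU^{-k}$. A weighted geometric mean of these bounds is

$$\|F^{\rm hi}\|_0\le C\langle s\rangle^{1/4}U^{1-k-1/(4k)}.$$

Now use the definition of $I$ in (7), and cut the spectrum of $T\gamma_s^{[j]}$ at $|u|=4\omega=U/4\Lambda$. The low part has norm at most $CU^p\|\gamma_s\|_0$, and Lemma 4.4(b) applies to it with $V=U/2$. The high part has norm at most $CU^{p-k}\|\gamma_s\|_0$ by (12). Hence

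$$|I(\gamma_s,F^{\rm hi})|\le CU^{p+1-k}\|\gamma_s\|_0\|F^{\rm hi}\|_0 .$$

Since $p\le k-2$, these estimates together give

$$|I(\gamma_s,F_s)|\le C\epsilon\langle s\rangle^{1/4}\|\gamma_s\|_0\qquad(|s|\le3\omega).$$

For $|s|>3\omega$, the Gaussian decay of $\rho_1^\circ$ gives $|I(\gamma_s,F_s)|\le C\|\gamma_s\|_p\le CU^pe^{-cs^2}\|\kappa\|_0$. By Lemma 4.2 and (9),

$$|\mathcal S(g\kappa)|\le C\epsilon\|\kappa\|_1. \tag{15}$$

*Step 3: recovery of the noise.* Let $\varphi$ have its spectrum in $[-\omega,\omega]$, and cut the spectrum of $\zeta\varphi$ at $2\omega$. Bound (15) applies to the low part. All derivatives of $\zeta$ are bounded, so by (12) the high part has $H^{p+1}$-norm at most $C\epsilon\|\varphi\|_0$. Hence $|\mathcal S(g\zeta\varphi)|\le C\epsilon\|\varphi\|_1$, and Lemma 4.3 gives

$$\Big(\int_{-\omega}^\omega|\psi-1|^2\langle u\rangle^{-4}du\Big)^{1/2}\le C\epsilon\ln^2(1/\epsilon)=o(U^{-k}). \tag{16}$$

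Steps 1–3 are deterministic. If $\beta<\tilde\beta$, we exchange $\theta$ and $\tilde\theta$ and obtain (16) for $1/\psi$.

*Step 4: conclusion.* On $[-\omega,\omega]$, both $1/f_\varepsilon^\star$ and $1/\tilde f_\varepsilon^\star$ are $O(n^{1/100})$. By Lemma 4.1(iii), replacing $\hat B_j$ by $B_j$ in $E_j$ costs $O_P(n^{-1/4})$. The integrand then becomes $|\psi-1|\,|(m^jf)^\star|$. If $\beta\ge\tilde\beta$, then (16) and $\|m^jf\|_2\le C$ give $E_j=o_P(U^{-k})$.

Suppose now that $\beta<\tilde\beta$. We have $B_0=G_0(\cdot,0)$, $B_1=-i\partial_vG_0(\cdot,0)$ and $|\partial_v^2G_0|\le C$. By (4) and Taylor's formula with step $n^{-1/16}$, $|B_j-\tilde B_j|\le CUn^{-1/16}$ on $[-\omega,\omega]$. So we may replace $B_j$ by $\tilde B_j$, at the cost $O(n^{-1/20})$. The integrand becomes $|1/\psi-1|\,|(\tilde m^j\tilde f)^\star|$, and again $E_j=o_P(U^{-k})$. Section 4.3 completes the proof. $\square$

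### 4.6. Proof of Theorem 3.3.

We use two hypotheses which differ both in the signal and in the noise, as Butucea and Matias (2005) do for an unknown noise scale. For large $\omega$, let

$$m_\pm(x)=x/2\pm\omega^{-k}\cos(\omega x).$$

These functions satisfy A2, and $\|m_+-m_-\|_{[a,b]}\ge c\omega^{-k}$. The change of sign will be hidden in the phase of the characteristic function of the noise.

*Step 1: the two noises.* Define an odd entire function $\tau$ by $\tau(0)=0$ and

$$\tau'(u)=(2\pi)^{-1/2}\sum_{j\in\mathbb Z}\exp\big(-(u-(j+\tfrac12)\omega)^2/2\big).$$

Then $\tau(j\omega)=j$. Put $\psi_0(u)=\exp\big(i\pi[\tau(u)-\tau'(0)\sin u]\big)$. On $\mathbb R$, this function has modulus one and $\psi_0(-u)=\overline{\psi_0(u)}$. Moreover $\psi_0(0)=1$ and $\psi_0'(0)=0$. On the strip $|\operatorname{Im}u|\le v_0$, it is bounded uniformly in $\omega$, and

$$|\psi_0(u)-(-1)^j|\le Ce^{-\omega^2/33}\qquad\text{if }|\operatorname{Re}u-j\omega|\le\omega/4 .$$

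Let $p_0$ and $p_1$ be the real functions with Fourier transforms $\phi_0$ and $(\psi_0-1)\phi_0$. Then $\int p_1=\int xp_1=0$. Shifting the contour in the inversion formula gives

$$p_0(x)\le Ce^{-v_0|x|},\qquad|p_1(x)|\le C\omega^{-1}e^{-v_0|x|}.$$

Let $p_2$ be the convolution of $\frac12v_0e^{-v_0|x|}$ with the $\mathcal N(0,2)$ density. It satisfies $p_2(x)\asymp e^{-v_0|x|}$ and $|p_2^\star(u)|\le e^{-u^2}$. With $y=C'/\omega$ and $C'$ large, the functions

$$p_+=(1-y)p_0+yp_2,\qquad p_-=(1-y)(p_0+p_1)+yp_2$$

are centred probability densities with a uniformly bounded exponential moment. Their characteristic functions satisfy $|\phi_\pm/\phi_0|=1+O(1/\omega)$ on $\mathbb R$, and

$$\epsilon_1:=\sup_j\sup_{|u+j\omega|\le\omega/4}|\phi_+(u)-(-1)^j\phi_-(u)|\le Ce^{-\omega^2/33}.$$

For the last assertion of the theorem, take instead $\phi_\pm=\phi_0$. Then $\epsilon_1\le2\sup_{|u|\ge3\omega/4}|\phi_0(u)|$.

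Put $\epsilon=\epsilon_1+\sup_{|u|\ge\omega/8}|f_\eta^\star(u)|$. Choose $\omega=n^{7/\nu}$ in case (i), and $\omega=C''(\ln n)^{1/\delta'}$ with $C''$ large in case (ii). Then $\epsilon\le Cn^{-7}$.

*Step 2: one transition.* Fix $z$ and let $X_t=z+\eta_t$. Expand $\exp(iv\omega^{-k}\cos x)=\sum_jc_j(v)e^{ijx}$. Parseval's formula for the derivative gives $\sum_j|c_j(v)|\le C\langle v\rangle$. Under $\theta_\pm$, the characteristic function of $(Y_t,X_{t+1})$ is

$$\Gamma_\pm(u,v)=\phi_\pm(u)f_\eta^\star(v)\sum_j(\pm1)^jc_j(v)\,f_\eta^\star(u+v/2+j\omega)\,e^{i(u+v/2+j\omega)z}.$$

If $|v|>\omega/4$, then $|\Gamma_\pm|\le|f_\eta^\star(v)|\le\epsilon$. If $|v|\le\omega/4$, each $j$ satisfies either $|u+j\omega|\le\omega/4$ or $|u+v/2+j\omega|\ge\omega/8$. Since $|f_\eta^\star(v)|\le C/\langle v\rangle$, we obtain in all cases

$$|\Gamma_+-\Gamma_-|\le C\min\big(\epsilon,\langle u\rangle^{-1}\langle v\rangle^{-1}\big).$$

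The two densities are thus within $C\epsilon^{1/4}$ in $\mathbb L_2$. Both have bounded second moments around $(z,z/2)$. Their $\mathbb L_1$-distance is therefore at most $C\inf_L(L\epsilon^{1/4}+L^{-2})\le C\epsilon^{1/6}$, uniformly in $z$.

*Step 3: the whole trajectory.* Start at time $-n$, with $m(X_{-n-1})$ drawn from its stationary law under $\theta_+$. To each date $t\in[-n,n+1]$ attach a sign, which selects both the law of $\varepsilon_t$ and the function applied to $X_t$.

Changing the sign at date $t$ alters only the conditional law of $(Y_t,X_{t+1})$ given the past. Later observations depend on the past only through $X_{t+1}$. By Step 2, this changes the law of the observations by at most $C\epsilon^{1/6}$ in total variation.

After $2n+2$ such changes, the stationary process under $\theta_+$ has become a process governed by $\theta_-$. By the coupling in the proof of Lemma 4.1(iii), which needs only $f_\eta'\in\mathbb L_1$ and a first moment, its law from time $0$ on is within $C(3/4)^n$ of the stationary one. The total variation distance between the two laws of $(Y_0,\dots,Y_{n+1})$ is therefore at most

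$$Cn\epsilon^{1/6}+C(3/4)^n\longrightarrow0 .$$

No estimator can be strictly closer than $\frac12\|m_+-m_-\|_{[a,b]}$ to both $m_+$ and $m_-$. Since $\omega^{-k}\asymp v_n$, the theorem follows. $\square$
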